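# Sensitivity analysis from the $p$-value alone: a randomization perspective on the $f$-sensitivity models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensitivity analysis for unmeasured confounding usually requires a new worst-case optimization for each statistic. We show that when hidden bias is bounded on average, and may depend on earlier assignments, the ordinary $p$-value already determines the answer. For every smooth $f$ and every test in which no single unit is decisive, the worst-case $p$-value under a total confounding budget $R$ converges to $\Phi(\Phi^{-1}(p)+\sqrt{2R})$. The statistic need not be additive or asymptotically normal. When bias is measured by Kullback–Leibler information, we remove all conditions on the test: at every sample size, the budget needed to overturn it is $(\sqrt{\log(1/p)}+O(1))^2$. Design sensitivity is therefore half the Bahadur slope, and under no other smooth $f$ does the slope determine it. For i.i.d. data, the same correction gives finite-sample confidence sets that converge to the sharp identified set, even with unknown propensity scores. We prove that bounded mutual information between treatment and confounder is the only selection model for which a change of significance level is both valid and sharp.

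## 1 Introduction

An observational study is typically analyzed as if treatment had been randomized given the covariates. Sensitivity analysis, which began with the study of smoking and lung cancer by Cornfield et al. (1959), asks how wrong this premise must be for the conclusion to fail. Rosenbaum (1987) and Tan (2006) measure the departure by the largest odds ratio that a hidden confounder can induce. Jin, Ren and Zhou (2022) instead bound the average of a convex function $f$ of the odds ratio, which permits rare but severe confounding. They obtain bounds on counterfactual means and asymptotic confidence intervals. They leave the choice of $f$ to the analyst, and they list sharpness and a constraint averaged over the covariates as open directions.

Under a uniform bound, two tests with the same $p$-value can have very different sensitivities, so each statistic needs its own theory (Rosenbaum, 2004). We show that under an average bound, significance and sensitivity essentially determine each other.

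Consider $n$ units. Let $W$ collect their covariates, potential outcomes and, if desired, unmeasured confounders. Interference is allowed. The treatments $A_1,\dots,A_n$ lie in a finite set $\mathcal A$, and $\mathcal F_i=\sigma(W,A_1,\dots,A_i)$. Under the true law $Q$, treatment $A_i$ has conditional distribution $q_i$ given $\mathcal F_{i-1}$. The *nominal law* $P^\circ$ gives $W$ the same distribution, but uses the assignment probabilities $\pi_i$ that would hold without hidden bias. Examples are a fair coin in a matched pair and the propensity score $e(X_i)$.

**Assumption 1 (Overlap).** $\pi_i(a)\ge 1/B$ for all $i$ and $a$. We write $\kappa=1+\log B$.

An analysis is represented by an event $E\in\mathcal F_n$. For a confidence set, $E$ is the event of non-coverage. For a randomization test, $W$ is fixed at its value under the null and $E=\{S\ge s_{\rm obs}\}$, so $P^\circ(E)$ is the $p$-value. The task is to find how large $Q(E)$ can be.

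**Example 1.** A study of $n$ matched pairs uses a kernel statistic $S=\|n^{-1/2}\sum_i(2A_i-1)\phi_i\|$, where the $\phi_i$ are bounded feature vectors of the outcomes. It reports $p=0.001$. As in Example 1 of Jin et al. (2022), the concern is an unbounded confounder, which gives pair $i$ treatment log odds $\gamma_i$ instead of zero. How large must the root mean square of the $\gamma_i$ be to raise the $p$-value to $0.05$? The usual calculations do not apply, because $S$ is neither a sum nor approximately normal. $\square$

We make three contributions.

- *An exact formula for all smooth $f$.* Hidden bias with total cost $R$ lowers the $z$-score of a test by exactly $\sqrt{2R}$ in the worst case, in the limit where no unit is decisive (Theorem 1).
- *A finite-sample equivalence.* Under the Kullback–Leibler (KL) cost, an analysis withstands budget $R$ if and only if its nominal error probability is at most $e^{-R}$, up to a factor $e^{O(\sqrt R+1)}$ (Theorem 2). This correction also attains the sharp bounds for i.i.d. populations (Theorem 4).
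- *A canonical choice of $f$.* When $p$-values are exponentially small, only the KL cost makes sensitivity a function of significance (Theorem 3). Only its population version admits a sharp analysis by a change of level (Theorem 5).

## 2 Average-case sensitivity models

### 2.1 The $(c,R)$-selection condition

Write $\chi^2(q,\pi)=\sum_a(q(a)-\pi(a))^2/\pi(a)$.

**Definition 1 (Regular cost).** A function $c(q,\pi)\in[0,\infty]$ with $c(\pi,\pi)=0$ is a *regular cost* if, uniformly over $\pi\ge1/B$,

1. $c\ge c_0\chi^2$ for some constant $c_0>0$;
2. $c/\chi^2\to1/2$ as $\chi^2\to0$.

The constant $1/2$ is a normalization. If $c$ is convex in $q$, the second condition implies the first, because $c$ grows at least linearly along rays from $\pi$ and $\chi^2\le B$. In particular, $\mathrm{KL}(q\|\pi)$ is regular.

**Definition 2 (The $(c,R)$-selection condition).** $Q$ satisfies the $(c,R)$-selection condition if one of the following holds.

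- **(S)** $\sum_i c(q_i,\pi_i)\le R$ almost surely.
- **(I)** $W=(W_1,\dots,W_n)$, the pairs $(W_i,A_i)$ are independent, $\pi_i$ depends only on $W_i$, and $\sum_i\mathbb E\,c(q_i,\pi_i)\le R$.

Condition (I) is the super-population version. Condition (S) lets the bias depend on earlier assignments, as when one physician treats patients in turn or one subject is treated repeatedly. When $W$ is fixed, (I) is a special case of (S). For fixed $W$, the *worst-case probability* and the *sensitivity value* are

$$\bar p(E,R)=\sup\{Q(E):Q\text{ satisfies (S)}\},\qquad R_\alpha(E)=\inf\{R\ge0:\bar p(E,R)>\alpha\},$$

where $0<\alpha<1$.

### 2.2 Comparison with other sensitivity models

Take a binary treatment $T$, with $e=\mathbb P(T=1\mid X)$ and $q=\mathbb P(T=1\mid X,U)$, and let $\mathrm{OR}=e(1-q)/((1-e)q)$. The $(f,\rho)$-selection condition of Jin et al. (2022) requires $\mathbb E[f(\mathrm{OR})\mid X,T=1]\le\rho$, together with the same bound with the groups exchanged.

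Suppose $f$ is twice continuously differentiable near $1$ and $f''(1)>0$. After subtracting a linear term, we may assume $f'(1)=0$. The cost

$$c_f=\frac{(1-e)\,q\,f(\mathrm{OR})}{f''(1)},$$

extended to $q\in\{0,1\}$ by limits, is convex in $q$. A Taylor expansion shows that it is regular. Since $\mathbb E[qf(\mathrm{OR})\mid X]=e\,\mathbb E[f(\mathrm{OR})\mid X,T=1]$, their condition implies (I) with

$$R=n\rho\,\mathbb E[e(1-e)]/f''(1).$$

Our upper bounds therefore apply to their model.

For the KL cost, (I) with i.i.d. units reads $I(T;U\mid X)\le R/n$, a bound on conditional mutual information. This is a covariate-averaged $f$-sensitivity model. Indeed, $I(T;U\mid X=x)=\mathbb E[f(\mathrm{OR})\mid X=x,T=1]$ for

$$f(t)=(1-e)t\log t-(e+(1-e)t)\log(e+(1-e)t).$$

### 2.3 Related work

Population bounds under average-case models have been developed by Zhang and Zhao (2022), Ishikawa, He and Kanamori (2023) and Frauen et al. (2023). Information constraints on confounding appear in Jiang, Wei and Kocaoglu (2023), Jung and Kang (2026) and Breunig (2026). In matched studies, Fogarty and Hasegawa (2019), Wu and Li (2023) and Lin, Fogarty and Xu (2026) relax Rosenbaum's worst-case analysis. That literature works mainly with statistics that are sums over matched sets. VanderWeele and Ding (2017) and Cinelli and Hazlett (2020) compute sensitivity from reported summaries, for risk ratios and regression coefficients respectively.

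For asymptotically linear statistics, a shift of order $\sqrt R$ is familiar from local sensitivity analysis (Copas and Eguchi, 2001; Andrews, Gentzkow and Shapiro, 2020). Correcting $p$-values by an information bound is known in adaptive data analysis (Russo and Zou, 2016; Rogers et al., 2016). Our Theorem 2(a) uses a Rényi-divergence argument like that of Bun and Steinke (2016). To our knowledge, the matching lower bounds for arbitrary statistics and the two characterization theorems are new.

Several proof ideas come from other fields. The function in Theorem 1 solves a goal-reaching control problem (Kulldorff, 1993) and describes Gaussian differential privacy (Dong, Roth and Su, 2022). Steering a process along its Doob martingale is used by Lehec (2013), by Etesami, Mahloujifar and Mahmoody (2020) and by Haitner and Karidi-Heller (2020). Section 4 uses the type-counting and conditioning arguments of Hoeffding (1965) and Csiszár (1984). Van Parys, Mohajerin Esfahani and Kuhn (2021) link exponentially small error probabilities to KL balls for fully observed data.

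## 3 Sensitivity analysis from the $p$-value

### 3.1 An exact formula for every regular cost

Let $M_i=P^\circ(E\mid\mathcal F_i)$, and define

$$\delta(E)=\mathbb E^\circ\max_{1\le i\le n}|M_i-M_{i-1}|.$$

This is small when no single assignment is likely to change the chance of $E$ by much. The next lemma shows that this is the usual situation.

**Lemma 1.** Fix $W$ and suppose the $A_i$ are independent under $P^\circ$. If changing one $A_i$ changes $S$ by at most $b$, then for all $s$ and all $\eta>0$,
$$\delta(\{S\ge s\})\le b/\eta+P^\circ(s-\eta<S<s)^{1/2}.$$

*Proof.* Let $\psi$ be $0$ below $s-\eta$, $1$ above $s$, and linear in between. The Doob increments of $\psi(S)$ are bounded by $b/\eta$. Those of $\xi=\mathbf 1\{S\ge s\}-\psi(S)$ are orthogonal, so their largest absolute value has expectation at most $\|\xi\|_2\le P^\circ(s-\eta<S<s)^{1/2}$. $\square$

Thus $\delta\to0$ whenever $b\to0$ and $S$ converges to a continuous null distribution of any shape. Define

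$$V(p,R)=\Phi\big(\Phi^{-1}(p)+\sqrt{2R}\big).$$

**Theorem 1.** Fix $B$, a regular cost $c$, and $R,\varepsilon>0$. There is $\delta_0>0$, depending only on these, such that the following holds for every $n$, every nominal law and every event $E$ with $\delta(E)\le\delta_0$. Let $p=P^\circ(E)$.

(a) Every $Q$ satisfying the $(c,R)$-selection condition has $Q(E)\le V(p,R)+\varepsilon$.

(b) If $W$ is fixed, some $Q$ satisfying (S) has $Q(E)\ge V(p,R)-\varepsilon$.

The proof is in Appendix A.2. Write $z_\alpha=\Phi^{-1}(1-\alpha)$. If $\delta(E_n)\to0$ and the $p$-values converge to $1-\Phi(z)$ with $z\ge z_\alpha$, monotonicity in $R$ gives

$$R_\alpha(E_n)\to\tfrac12(z-z_\alpha)^2 .$$

The limit depends on neither the statistic, the design nor $f$.

**Example 1 (Continued).** In a matched pair, $\gamma_i^2/8$ is a regular cost. If the null distribution of $S$ has a continuous limit, Lemma 1 applies. The required root mean square is then asymptotically $2(z-z_\alpha)/\sqrt n$. For $p=0.001$ and $n=1000$, this expression equals $0.091$. $\square$

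### 3.2 A finite-sample equivalence for every statistic

Theorem 1 needs some condition on $E$. The parity of $n$ fair coins can be forced at KL cost $\log2$, although $V(1/2,\log 2)<1$. The theorem also keeps $R$ fixed, whereas a fixed amount of confounding per unit gives $R=n\rho$. For the KL cost, the next result removes both restrictions. Its proof is in Appendix A.1.

**Theorem 2.** Let $c=\mathrm{KL}$ and $R>0$, and let $E$ be any event.

(a) If $P^\circ(E)\le e^{-\ell}$ with $\ell\ge R$, every $Q$ satisfying the $(c,R)$-selection condition has
$$Q(E)\le\exp\{-(\sqrt\ell-\sqrt R)^2/\kappa\}.$$
If all $\pi_i$ are fair coins and $\ell\le16R$, this holds with $\kappa$ replaced by $1$.

(b) If $W$ is fixed and $P^\circ(E)=e^{-\ell}$ with $\ell\le R$, some $Q$ satisfying (S) has
$$Q(E)\ge1-\exp\{-(R-\ell)^2/(4\kappa R)\}.$$

Solving both inequalities for $R$ shows that every test with $p$-value $p$ satisfies

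$$\sqrt{\log\tfrac1p}-\sqrt{\kappa\log\tfrac1\alpha}\ \le\ \sqrt{R_\alpha(E)}\ \le\ \sqrt{\log\tfrac1p}+2\sqrt{\kappa\log\tfrac1{1-\alpha}}. \tag{1}$$

To protect a test or confidence set against budget $R$, it therefore suffices to run it at level $e^{-t}$, where

$$t=\big(\sqrt R+\sqrt{\kappa\log(1/\alpha)}\big)^2. \tag{2}$$

Equivalently, under the null hypothesis, $(\sqrt{\log(1/p)}-\sqrt{\kappa\log(1/\alpha)})_+^2$ is a finite-sample $1-\alpha$ lower confidence bound on $R$. This needs only a valid $p$-value and the constant $B$. For example, it applies to permutation tests within strata whose propensity scores are unknown.

**Example 2.** In Hammond's matched study of smoking, exactly one member died of lung cancer in 122 pairs, and in 110 of these it was the smoker (Rosenbaum, 2002, Chapter 4). McNemar's test gives $\log(1/p)\approx47.3$. By Theorem 2(a), significance at level $0.05$ survives a budget of $26$, however it is spread over the pairs. This is about the cost of an odds ratio of $4.4$ in each of the 122 pairs. $\square$

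The *design sensitivity* of a test is the amount of confounding at which the limiting power of its sensitivity analysis falls from one to zero (Rosenbaum, 2004). Dividing (1) by $\sqrt n$ identifies it with a classical quantity.

**Corollary 1.** Suppose that under an alternative, $-n^{-1}\log p_n\to x$ in probability, so that the exact Bahadur slope is $2x$. Under the KL cost, $R_\alpha/n\to x$ in probability. The worst-case test at budget $n\rho$ thus has limiting power one if $\rho<x$ and zero if $\rho>x$.

**Remark 1 (Independent biases).** The lower bounds above use dependence on earlier assignments. For standard statistics and a product nominal law, independent biases suffice.

First, let $S=\sum_ih_i(A_i)$ have centered terms, null variance one and $\max_i\|h_i\|_\infty\to0$. The product law with $q_i=\pi_i(1+\lambda h_i)$ has total cost tending to $\lambda^2/2$, and under it $S\rightsquigarrow N(\lambda,1)$ by Lindeberg's theorem. This matches Theorem 1.

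Second, let $S$ be a maximum of $N$ sums whose terms have range at most one, and let $P^\circ(S\ge s)=p$. One of the sums reaches $s$ with probability at least $p/N$. Condition on that event and take the product of the marginals. By Lemma 3, its KL cost is at most $\log(N/p)$. By Hoeffding's inequality, it gives $S\ge s-y\sqrt n$ with probability at least $1-e^{-2y^2}$.

### 3.3 The choice of $f$

All regular costs agree in the regime of Theorem 1. When $p$-values are exponentially small, they separate. The proof of the next result is in Appendix A.3.

**Theorem 3.** Let the nominal assignments be i.i.d. Bernoulli$(e)$. Let $c$ be a regular cost that is convex in $q=q(1)$ and finite for $0<q<1$. Suppose there is a function $\Psi$ such that $R_\alpha(E_n)/n\to\Psi(x)$ whenever $-n^{-1}\log P^\circ(E_n)\to x>0$. Then $c$ equals the KL cost for $0<q<1$.

## 4 Guarantees for treatment effects

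We now turn to i.i.d. populations, the setting of Jin et al. (2022), with no dependence across units. We show that correction (2) loses nothing asymptotically there either.

### 4.1 The procedure

Unit $i$ has a record $W_i\in\mathcal W$ of covariates and potential outcomes. We observe $O_i=o(W_i,A_i)\in\mathcal O$, whose law is $P$. For a law $G$ of $(W_1,A_1)$, let $G_W$ and $G_O$ denote the laws of $W_1$ and $O_1$.

**Assumption 2.** $\mathcal W$ and $\mathcal O$ are compact metric spaces, and $o$ is continuous. The nominal designs form a set $\Pi$, compact in the uniform norm, of kernels $\pi(a\mid w)=\tilde\pi(o(w,a))\ge1/B$ with $\tilde\pi$ continuous. Some unconfounded law $G^0=\nu^0\otimes\pi^0$ with $\pi^0\in\Pi$ has $G^0_O=P$.

In the basic case, $W_1=(X,Y(0),Y(1))$ and $O_1=(X,T,Y(T))$. Then $\Pi$ can be a Hölder ball of any positive order that contains the propensity score. The notation also covers multi-valued treatments, treatment sequences and instruments. Define

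$$J_\pi(G)=\mathrm{KL}(G\,\|\,G_W\otimes\pi),\qquad J=\min_{\pi\in\Pi}J_\pi,\qquad \mathcal N(\rho)=\{G_W:G_O=P,\ J(G)\le\rho\}.$$

In the basic case, $J(G)=I(T;Y(0),Y(1)\mid X)$ whenever $G_O=P$ (see Appendix B.1). By data processing, this is the smallest value of $I(T;U\mid X)$ over all $U$ with $(Y(0),Y(1))\perp T\mid X,U$. Hence $\mathcal N(\rho)$ is the sharp identified set for the joint law of covariates and potential outcomes.

Partition $\mathcal O$ into $d$ Borel cells, and let $P_n$ be the empirical law of the data. Our confidence set is

$$C_n(t)=\{G_W:\ G_O\text{ and }P_n\text{ give each cell the same mass},\ \ nJ(G)\le t+d\log(n+1)\}.$$

Its target is $\nu_n=n^{-1}\sum_i\delta_{W_i}$, which determines the sample average treatment effect (ATE), sample quantile effects and similar quantities. We say that a procedure has *randomization error* at most $\beta$ if it misses $\nu_n$ with probability at most $\beta$, for all fixed $W_1,\dots,W_n$ and independent assignments drawn from any $\pi\in\Pi$.

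### 4.2 Validity and sharpness

**Theorem 4.** Under Assumption 2, $C_n(t)$ has randomization error at most $e^{-t}$. Fix $\rho>0$, and take $t$ from (2) with $R=n\rho$.

(a) If the true law has $J(G)\le\rho$, then $\nu_n\in C_n(t)$ with probability at least $1-\alpha$, for every $n$.

(b) If the largest cell diameter tends to zero and $d\log n=o(n)$, then $C_n(t)\to\mathcal N(\rho)$ in probability. The convergence is in Hausdorff distance, for any metric that metrizes weak convergence.

(c) In the basic case, let $\mathcal X$ be finite and $Y\in[0,1]$. Use $k$ equal outcome bins for each value of $(X,T)$, so that $d=2k|\mathcal X|$. Let $L(\rho)$ be the length of the sharp identified interval for the ATE, and let $\hat L$ be the length of the range of the ATE over $C_n(t)$, with $\hat L=0$ if the set is empty. Then
$$\mathbb E\hat L\le L(\rho)\,\frac{t+d\log(n+1)+d}{n\rho}+\frac4k .$$

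The proof is in Appendix B.1. Taking $k\asymp\sqrt{n/\log n}$ gives $\mathbb E\hat L\le L(\rho)+O(\sqrt{\log n/n})$, uniformly in $P$. No convergence rates for nuisance estimators and no conditions on dual optimizers are needed. By Hoeffding's inequality, widening the interval by $\sqrt{2\log(2/\alpha')/n}$ on each side covers the population ATE with probability at least $1-\alpha-\alpha'$.

### 4.3 Uniqueness among selection models

Consider a binary treatment with known $\mathbb P(T=1)=e$ and no covariates. A *selection model* is a set $\mathcal M$ of admissible laws for $\mathbb P(T=1\mid U)$, each with mean $e$. We require that $\mathcal M$ is weakly closed and contains a law other than $\delta_e$. We also require that it is closed downward in convex order, which means that coarsening an admissible confounder keeps it admissible. The $(f,\rho)$-selection conditions, with costs extended by limits at $0$ and $1$, are selection models. So are the models of Tan and Rosenbaum.

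A population $G$ *obeys* $\mathcal M$ if the law of $G(T=1\mid Y(0),Y(1))$ lies in $\mathcal M$. Let $\mathcal N_{\mathcal M}(P)$ be the set of $G_W$ over such populations with $G_O=P$.

**Definition 3.** $\mathcal M$ is *reducible to randomization inference* if there is a sequence $t_n$ such that, for every finite outcome space:

1. every sequence of procedures with randomization errors at most $e^{-t_n}$ has coverage with positive limit inferior, under every i.i.d. population obeying $\mathcal M$;
2. some such sequence $C_n$ satisfies $\sup_{\nu\in C_n}\mathrm{dist}(\nu,\mathcal N_{\mathcal M}(P))\to0$ in probability, for every $P$ with $P(T=1)=e$.

Let $\mathrm{kl}(q,e)$ be the KL divergence between Bernoulli laws, and let $I(\mu)=\int\mathrm{kl}(q,e)\,d\mu(q)$.

**Theorem 5.** A selection model is reducible to randomization inference if and only if, for some $\rho>0$, it consists of all laws $\mu$ with mean $e$ and $I(\mu)\le\rho$.

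The proof is in Appendix B.2. Each such ball contains laws with an atom at zero. The uniform-bound models and the model with $f(t)=t\log t$ contain no such law, so they are not reducible.

## 5 Discussion

**Scope of the exactness results.** Theorems 1(b) and 2(b) concern a total budget that may be spent sequentially. If the analyst also assumes independent biases, or a separate bound at each covariate value as in Jin et al. (2022), our upper bounds remain valid but can be conservative for a particular statistic. Remark 1 and Theorem 4 give cases where independence yields no first-order gain.

**Computation.** Exponentially small $p$-values cannot be certified by naive simulation. Theorem 2(a) accepts any upper bound on $p$, such as an exact tail probability or a Chernoff bound.

**Rates and overlap.** With continuous covariates, Theorem 4 gives validity and convergence but no rate. We have also not treated continuous treatments, for which Assumption 1 fails.

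## A Proofs for Section 3

### A.1 Proof of Theorem 2

Let $L_i=q_i(A_i)/\pi_i(A_i)$, $K_i=\mathrm{KL}(q_i\|\pi_i)$ and $\Lambda=\prod_iL_i=dQ/dP^\circ$. Put $\beta(s)=s(1+s)B^s$. For $s>-1$, Lemma 2 gives $\mathbb E_Q[L_i^s\mid\mathcal F_{i-1}]\le1+\beta(s)K_i\le e^{\beta(s)K_i}$. Since $K_i$ is $\mathcal F_{i-1}$-measurable, iterating yields

$$\mathbb E_Q\Big[\Lambda^s\exp\Big(-\beta(s)\sum_iK_i\Big)\Big]\le1. \tag{3}$$

**Part (a).** The case $\ell=R$ is trivial, so assume $\ell>R$. For $s>0$ we have $\mathbb E_Q\Lambda^s\le e^{\beta(s)R}$. Under (S), this follows from (3). Under (I), it follows from $\mathbb E_Q\Lambda^s\le\prod_i(1+\beta(s)\mathbb EK_i)$.

Let $v=s/(1+s)$. Hölder's inequality under $P^\circ$ gives

$$Q(E)\le(\mathbb E_Q\Lambda^s)^{1-v}P^\circ(E)^v\le\exp\{-v[\ell-(1+s)B^sR]\}.$$

Since $(1-v)s=v$,

$$\frac1{(1+s)B^s}\ge(1-v)(1-s\log B)=1-\kappa v .$$

Choose $v=(1-\sqrt{R/\ell})/\kappa$. The exponent is then at most $-v(\ell-\sqrt{R\ell})=-(\sqrt\ell-\sqrt R)^2/\kappa$.

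For fair coins, Lemma 2 removes the factor $B^s$ when $s\le3$. The same calculation with $\kappa=1$ uses $s=\sqrt{\ell/R}-1$, which is at most $3$ when $\ell\le16R$.

**Part (b).** Let $Q^*=P^\circ(\cdot\mid E)$, with kernels $q_i^*$ and costs $K_i$. Under $Q^*$, $\Lambda=e^\ell$ almost surely. Apply (3) with $-s$ in place of $s$, where $0\le s<1$. Markov's inequality and the bound $(1-s)B^{-s}\ge1-\kappa s$ give

$$Q^*\Big(\sum_iK_i>R\Big)\le\exp\{s\ell-s(1-\kappa s)R\}.$$

At $s=(R-\ell)/(2\kappa R)$, the right side equals $\exp\{-(R-\ell)^2/(4\kappa R)\}$.

Let $Q$ use $q_i^*$ as long as $K_1+\dots+K_i\le R$, and $\pi_i$ from then on. This rule is predictable, and $Q$ satisfies (S). The laws $Q$ and $Q^*$ agree on every path in $E$ with $\sum_iK_i\le R$. Hence $Q(E)\ge Q^*(\sum_iK_i\le R)$. $\square$

### A.2 Proof of Theorem 1

We evaluate $V$ at the current nominal probability of $E$ and the remaining budget. The resulting process is nearly a supermartingale for every bias, and nearly a martingale for one choice of bias.

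The function $V(m,r)$ is continuous on $[0,1]\times[0,\infty)$. It satisfies $V(m,r)\ge m$, with equality if $r=0$ or $m\in\{0,1\}$. In the interior it is smooth. With $x=\Phi^{-1}(m)$, $u=\sqrt{2r}$ and $\varphi=\Phi'$,

$$V_m=\frac{\varphi(x+u)}{\varphi(x)},\qquad V_r=\frac{\varphi(x+u)}{u},\qquad V_{mm}=-\frac{u\,\varphi(x+u)}{\varphi(x)^2}.$$

Thus $V$ is concave in $m$, and with $\lambda=\lambda(m,r)=u/\varphi(x)$,

$$V_m=\lambda V_r,\qquad V_{mm}=-\lambda^2V_r. \tag{4}$$

**Step 1: preliminary bounds.** Let $Q$ satisfy the $(c,R)$-selection condition, and set $q_i=\pi_i$ on histories that $Q$ does not reach. Since $\mathrm{KL}\le\chi^2\le c/c_0$, Theorem 2(a) gives a nondecreasing function $\omega$, depending only on $B$ and $R/c_0$, with $\omega(0+)=0$ and

$$Q(F)\le\omega(P^\circ(F))\quad\text{for every event }F. \tag{5}$$

Let $D_i(a)$ be the value of $M_i-M_{i-1}$ when $A_i=a$. This function is $\mathcal F_{i-1}$-measurable. Writing $\pi h=\sum_a\pi(a)h(a)$, we have $\pi_iD_i=0$. Put $\sigma_i^2=\pi_iD_i^2$ and $\chi_i^2=\chi^2(q_i,\pi_i)$. Overlap and the Cauchy–Schwarz inequality give

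$$\|D_i\|_\infty^2\le B\sigma_i^2,\qquad|q_iD_i|\le\chi_i\sigma_i,\qquad|q_iD_i^2-\sigma_i^2|\le\|D_i\|_\infty\chi_i\sigma_i. \tag{6}$$

It follows that

$$\mathbb E_Q[M_i^2-M_{i-1}^2\mid\mathcal F_{i-1}]\ge\sigma_i^2-3\chi_i\sigma_i\ge\tfrac12\sigma_i^2-\tfrac92\chi_i^2.$$

Summing over $i$,

$$\mathbb E_Q\sum_i\sigma_i^2\le2+9R/c_0. \tag{7}$$

Fix $0<\eta<\min(1/4,R)$ and $0<\theta<\eta/2$. Below, $o(1)$ refers to $\theta\to0$ with $c,B,R,\eta$ fixed, and is uniform in everything else.

Let $H$ be the event that $\|D_i\|_\infty>\theta^2$ for some $i$. At the first such $i$, the maximizing treatment is drawn with nominal probability at least $1/B$. Markov's inequality gives $P^\circ(H)\le B\delta(E)/\theta^2$, and so

$$Q(H)\le\omega(B\delta(E)/\theta^2). \tag{8}$$

**Step 2: one assignment.** Let $(m,r)\in[\eta,1-\eta]\times[\eta,R+2\eta]$. Suppose $\pi D=0$ and $\|D\|_\infty\le\theta^2$. For any $q$, put $k=\min(c(q,\pi),\theta)$ and

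$$\Gamma=\sum_aq(a)V(m+D(a),r-k)-V(m,r).$$

All arguments of $V$ lie in $[\eta/2,1-\eta/2]\times[\eta/2,R+2\eta]$. On this set, the derivatives of $V$ up to order three are bounded, and $V_r$ is bounded away from zero.

If $c(q,\pi)>\theta$, the first argument moves by at most $\theta^2$ and the second falls by $\theta$. Hence $\Gamma\le0$ for small $\theta$.

If $c(q,\pi)\le\theta$, regularity gives $\chi^2\le\theta/c_0$ and $k=\chi^2/2+o(1)k$. Taylor's theorem gives

$$\Gamma=V_m\,qD+\tfrac12V_{mm}\,qD^2-V_rk+O\big(\|D\|_\infty^3+k\|D\|_\infty+k^2\big).$$

By (6), both the remainder and $qD^2-\sigma^2$ are $o(1)(\sigma^2+k)$. By (4), the main term is $V_r(\lambda\,qD-\lambda^2\sigma^2/2-\chi^2/2)$. Completing the square,

$$\Gamma=-\frac{V_r}2\sum_a\pi(a)\Big(\frac{q(a)}{\pi(a)}-1-\lambda D(a)\Big)^2+o(1)(\sigma^2+k). \tag{9}$$

**Step 3: part (a).** Let $k_i=\min(c(q_i,\pi_i),\theta)$ and $r_i=R+2\eta-\sum_{j\le i}k_j$. Let $\tau$ be the first $i\ge0$ at which

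$$M_i\notin[\eta,1-\eta],\quad\text{or}\quad r_i<\eta,\quad\text{or}\quad\|D_{i+1}\|_\infty>\theta^2 .$$

This is a stopping time, and $\tau\le n$ because $M_n\in\{0,1\}$. Sum Step 2 over $i\le\tau$. Using (7), the bound $\mathbb E_Q\sum_ik_i\le R$ and concavity in $m$, we get

$$\mathbb E_QV(M_\tau,r_\tau)\le\mathbb E\,V(M_0,R+2\eta)+o(1)\le V(p,R+2\eta)+o(1).$$

Next, split according to the reason for stopping:

$$Q(E)\le Q(M_\tau>1-\eta)+Q(E,\,M_\tau<\eta)+Q(r_\tau<\eta)+Q(H).$$

- The first term is at most $\mathbb E_QV(M_\tau,r_\tau)+\eta$, because $V(m,r)\ge m$.
- The second is at most $\omega(\eta)$ by (5), because $P^\circ(E,M_\tau<\eta)=\mathbb E^\circ[M_\tau\mathbf 1\{M_\tau<\eta\}]\le\eta$.
- The third is zero under (S). Under (I), the $k_i$ are independent, with total mean at most $R$ and total variance at most $\theta R$. Chebyshev's inequality then bounds it by $\theta R/\eta^2$.
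- The fourth is bounded by (8).

Therefore

$$Q(E)\le V(p,R+2\eta)+\eta+\omega(\eta)+o(1)+\omega(B\delta_0/\theta^2).$$

Since $V$ is uniformly continuous on $[0,1]\times[0,R+1]$, choosing $\eta$, then $\theta$, then $\delta_0$ small enough proves (a).

**Step 4: part (b).** Now let $r_i=R-\sum_{j\le i}c(q_j,\pi_j)$, and define $\tau$ as before. Construct $Q$ recursively by

$$q_i=\pi_i\big(1+\lambda(M_{i-1},r_{i-1})D_i\big)\ \text{ for }i\le\tau,\qquad q_i=\pi_i\ \text{ for }i>\tau .$$

For small $\theta$, these are probability vectors with $\chi_i^2=O(\theta^4)$, so each costs at most $\theta$. The total cost is at most $R-\eta+\theta\le R$. Hence $Q$ satisfies (S), and Step 1 applies to it.

The square in (9) vanishes, so (7) gives $\mathbb E_QV(M_\tau,r_\tau)=V(p,R)+o(1)$. Assignments after $\tau$ are nominal, so $Q(E)=\mathbb E_QM_\tau$.

Let $\omega_1(\eta)$ be the supremum of $V(m,r)-m$ over the points of $[0,1]\times[0,R]$ with $m\notin[\eta,1-\eta]$ or $r<\eta$. Uniform continuity gives $\omega_1(0+)=0$. Outside $H$, the stopped pair $(M_\tau,r_\tau)$ is such a point. Thus

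$$Q(E)\ge V(p,R)-\omega_1(\eta)-o(1)-\omega(B\delta_0/\theta^2).$$

Choosing the parameters in the same order proves (b). $\square$

### A.3 Proof of Theorem 3

Write $c(u)$ for the cost of Bernoulli$(u)$. By convexity, it is continuous on $(0,1)$ and nondecreasing on $[e,1]$. Fix $u\in(e,1)$ and $\gamma\in(0,1]$. Let $m=\lfloor\gamma n\rfloor$ and $E_n=\{\sum_{i\le m}A_i\ge um\}$. Cramér's theorem gives $-n^{-1}\log P^\circ(E_n)\to\gamma\,\mathrm{kl}(u,e)$.

We claim that $R_\alpha(E_n)/n\to\gamma c(u)$. For $u<u'<1$, assigning the first $m$ units independently with probability $u'$ costs $mc(u')$ and gives $Q(E_n)\to1$.

For $e<u'<u$, suppose $Q$ satisfies (S) with $R<mc(u')$. Jensen's inequality forces $m^{-1}\sum_{i\le m}q_i(1)<u'$ almost surely. The martingale $\sum_{i\le m}(A_i-q_i(1))$ has variance at most $m/4$, so $Q(E_n)\le1/(4m(u-u')^2)\to0$. Letting $u'\to u$ from both sides proves the claim. The case $u<e$ is symmetric.

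It follows that $\Psi(x)/x=c(u)/\mathrm{kl}(u,e)$ whenever $u\ne e$ and $0<x\le\mathrm{kl}(u,e)$. Any two values of $u$ share such an $x$, so the ratio is constant. Letting $u\to e$, regularity shows that the constant is one. $\square$

## B Proofs for Section 4

### B.1 Proof of Theorem 4

By the corresponding properties of KL divergence, $J_\pi(G)$ is convex in $G$ and jointly lower semicontinuous in $(G,\pi)$. Moreover,

$$J_\pi(G)-J_{\pi'}(G)=\int\log(\tilde\pi'/\tilde\pi)\,dG_O. \tag{10}$$

If $G_O=P$, then (10) gives $J_\pi(G)-J_{\pi^0}(G)=J_\pi(G^0)\ge0$, so $J(G)=J_{\pi^0}(G)$. In the basic case, this is the conditional mutual information. It follows that $\mathcal N(\rho)$ is compact and convex, and that $L$ is concave and nonnegative on $[0,\infty)$.

**Randomization error and part (a).** Fix $w_1,\dots,w_n$ and $\pi\in\Pi$. Call the vector of empirical cell frequencies the *type*. There are at most $(n+1)^d$ types. For a type $\zeta$ of probability $p_\zeta>0$, let $q_i$ be the conditional law of $A_i$ given $\zeta$, and put $G=n^{-1}\sum_i\delta_{w_i}\otimes q_i$.

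Then $G_W=\nu_n$, and $G$ has cell masses $\zeta$. By convexity and Lemma 3,

$$nJ(G)\le\sum_i\mathrm{KL}(q_i\|\pi(\cdot\mid w_i))\le\log(1/p_\zeta).$$

So $\nu_n$ can be excluded only at types with $p_\zeta<e^{-t}(n+1)^{-d}$. These have total probability at most $e^{-t}$.

For (a), take the $\pi$ that attains $J$ at the true law, and average this bound over $W$. Then apply Theorem 2(a) under (I), with $\ell=t$.

**Part (b).** Almost surely, $P_n\to P$ weakly. On this event, take any laws $G_n$ that satisfy the constraints defining $C_n(t)$, and let $\pi_n$ attain $J(G_n)$. By compactness, every subsequence of $(G_n,\pi_n)$ has a limit point $(G,\pi)$. The cells shrink and $o$ is continuous, so $G_O=P$. Lower semicontinuity gives $J_\pi(G)\le\rho$. Hence $\sup_{\nu\in C_n(t)}\mathrm{dist}(\nu,\mathcal N(\rho))\to0$.

Conversely, let $G_O=P$ and $J(G)<\rho'<\rho$. The law of $C_n(t)$ depends only on $P$, so we may generate the data from $G$. Theorem 2(a) with $R=n\rho'$ shows that $\nu_n\in C_n(t)$ with probability tending to one. Since $\nu_n\to G_W$, we get $\mathrm{dist}(G_W,C_n(t))\to0$ in probability. Mixing with $G^0$ shows that such $G_W$ are dense in $\mathcal N(\rho)$. Compactness then makes the convergence uniform over $\mathcal N(\rho)$.

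**Part (c).** Put $r=(t+d\log(n+1))/n$, and let $\bar\zeta$ be the vector of cell probabilities under $P$. For each type $\zeta$ of positive probability, let $G^{\zeta}$ be $G^0$ reweighted on each cell to have masses $\zeta$. The chain rule gives

$$J_{\pi^0}(G^{\zeta})\le\mathrm{KL}(G^\zeta\|G^0)=\mathrm{KL}(\zeta\|\bar\zeta).$$

Each $\tilde\pi$ is constant on cells. By (10), $J_{\pi^0}-J_\pi$ therefore takes the same value at all laws with cell masses $\zeta$. Evaluating it at $G^\zeta$ bounds this value by $\mathrm{KL}(\zeta\|\bar\zeta)$. So every law that is feasible at type $\zeta$ has $J_{\pi^0}\le r+\mathrm{KL}(\zeta\|\bar\zeta)$.

At each type, choose two feasible laws whose ATEs differ by at least $\hat L-\varepsilon$. If no law is feasible, use $G^\zeta$ for both. Averaging over the random type gives laws $G^+$ and $G^-$ with cell masses $\bar\zeta$, whose ATEs differ by at least $\mathbb E\hat L-\varepsilon$. Since $\mathbb E\,\mathrm{KL}(\zeta\|\bar\zeta)\le\mathbb E\chi^2(\zeta,\bar\zeta)\le d/n$, convexity gives $J_{\pi^0}(G^\pm)\le r+d/n$.

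Now modify $G^\pm$. Keep $X$ and $T$, and replace each $Y(a)$ by an independent draw from the law of $Y$ under $P$, given $X$, $T=a$ and the bin containing $Y(a)$. If that cell is null, leave $Y(a)$ unchanged. The observed law becomes exactly $P$, and each ATE moves by at most $2/k$. The modification is a Markov kernel on records that preserves $X$, so by data processing it does not increase $J_{\pi^0}$.

Thus $\mathbb E\hat L\le L(r+d/n)+4/k+\varepsilon$. Concavity gives $L(x)\le L(\rho)x/\rho$ for $x\ge\rho$. Letting $\varepsilon\to0$ completes the proof. $\square$

### B.2 Proof of Theorem 5

An information ball is reducible by Theorems 2(a) and 4, with $t_n$ from (2) and singleton cells.

Conversely, let $\mathcal M$ be reducible, and put $\rho=\sup_{\mu\in\mathcal M}I(\mu)>0$. Taking conditional means on finer and finer partitions approximates any $\mu$ weakly by finitely supported laws that are smaller in convex order. The functional $I$ is weakly continuous and monotone in that order.

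For a finitely supported $\mu$ with mean $e$, let $G^\mu$ be the population with $Y(0)=Y(1)=Y\sim\mu$ and $T\mid Y\sim\mathrm{Bernoulli}(Y)$.

**Step 1: $\liminf t_n/n\ge\rho$.** Take a finitely supported $\mu\in\mathcal M$, and let

$$\Lambda_n=\prod_i\Big(\frac{Y_i}e\Big)^{T_i}\Big(\frac{1-Y_i}{1-e}\Big)^{1-T_i}.$$

Consider the procedure that excludes all laws concentrated on $\{Y(0)=Y(1)\}$ when $\Lambda_n\ge e^{t_n}$, and otherwise excludes nothing. It can miss $\nu_n$ only if every unit has $Y_i(0)=Y_i(1)$. In that case $\Lambda_n$ has randomization mean one, so Markov's inequality bounds the randomization error by $e^{-t_n}$.

The population $G^\mu$ obeys $\mathcal M$, and under it $n^{-1}\log\Lambda_n\to I(\mu)$. If $\liminf t_n/n<I(\mu)$, coverage tends to zero along a subsequence, contradicting Definition 3. Taking the supremum over such $\mu$ proves the claim.

**Step 2: $\mathcal M$ contains the ball.** Take a finitely supported $\mu$ with mean $e$ and $I(\mu)<\rho$. Generate data from $G^\mu$, and let $P=G^\mu_O$. By Step 1 and Theorem 2(a), the sharp procedure of Definition 3 covers $\nu_n$ with probability tending to one. Since $\nu_n\to G^\mu_W$, the law $G^\mu_W$ lies in the closure of $\mathcal N_{\mathcal M}(P)$.

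That set is closed, because $\mathcal M$ is closed and, on a finite space, the law of $G(T=1\mid Y(0),Y(1))$ is weakly continuous in $G$. So some $G$ obeying $\mathcal M$ has $G_W=G_W^\mu$ and $G_O=P$.

Under both $G$ and $G^\mu$ we have $Y(0)=Y(1)$, so the observed data determine the full record. Hence $G=G^\mu$, and $\mu\in\mathcal M$.

By discretizing and mixing with $\delta_e$, such laws $\mu$ are dense in $\{I\le\rho\}$. Since $\mathcal M$ is closed, it contains this ball. The reverse inclusion holds by the definition of $\rho$. $\square$

## C Technical lemmas

**Lemma 2.** If $\pi\ge1/B$ and $s>-1$, then
$$\sum_a\pi(a)\Big(\frac{q(a)}{\pi(a)}\Big)^{1+s}\le1+s(1+s)B^s\,\mathrm{KL}(q\|\pi).$$
If $\pi$ is a fair coin and $0\le s\le3$, the factor $B^s$ can be omitted.

*Proof.* Let
$$g(x)=s(1+s)B^s(x\log x-x+1)-\big(x^{1+s}-1-(1+s)(x-1)\big).$$
Then $g(1)=g'(1)=0$. Also $g''(x)=s(1+s)(B^s-x^s)/x\ge0$ on $(0,B]$, for either sign of $s$. Thus $g\ge0$ on $[0,B]$, and averaging $g(q/\pi)$ under $\pi$ gives the first claim.

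For a fair coin, write $q/\pi=1\pm x$ and $N(r)=((1+x)^r+(1-x)^r)/2$. The functions $N(1+s)$ and $1+s(1+s)\mathrm{KL}(q\|\pi)$ agree to first order at $x=0$. For $|x|<1$, their second derivatives in $x$ are $s(1+s)N(s-1)$ and $s(1+s)N(-1)$. Now $N$ is convex in $r$, and $N(2)=1+x^2\le(1-x^2)^{-1}=N(-1)$. Hence $N(s-1)\le N(-1)$ for $0\le s\le3$. The case $|x|=1$ follows by continuity. $\square$

**Lemma 3 (Csiszár, 1984).** Let $P^\circ=\bigotimes_i\pi_i$, let $P^\circ(F)>0$, and let $q_i$ be the marginals of $P^\circ(\cdot\mid F)$. Then $\sum_i\mathrm{KL}(q_i\|\pi_i)\le\log(1/P^\circ(F))$.

*Proof.* With $Q=P^\circ(\cdot\mid F)$,
$$\log\frac1{P^\circ(F)}=\mathrm{KL}(Q\|P^\circ)=\mathrm{KL}\Big(Q\,\Big\|\bigotimes_iq_i\Big)+\sum_i\mathrm{KL}(q_i\|\pi_i),$$
and the first term on the right is nonnegative. $\square$
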